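# Binary Modulation and the Sampling Threshold for Exact Least Squares Reconstruction of Correlated Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ensemble of $M$ signals, bandlimited to $W/2$ and lying in an unknown $R$-dimensional subspace, can be acquired by $R$ full-rate ADCs behind an analog mixer and $M$ slow ADCs behind a common $\pm1$ waveform, and then recovered by least squares. We ask how the rate $\Omega$ required of the slow ADCs depends on the number $b=W/\Omega$ of chips that each sample integrates. We treat noiseless ensembles of rank exactly $R$ and coherence at most $\mu$, with $b$ even. At rate $\Omega=K\mu R$ with $K\ge1$, least squares fails with probability at most $Rp^{K-1}$, where $p=\binom{b}{b/2}2^{-b}\approx\sqrt{2/(\pi b)}$. Conversely, suppose that $\mu\ge2$ and that there are fewer than $M$ full-rate ADCs. Then every decoder, with any signal-independent binary waveform, fails on some ensemble with probability at least $1-(1-p^{\lceil K\rceil})^R$.**

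**At a fixed failure probability, the required oversampling $K$ is therefore $\log R/\log(1/p)$, up to an additive constant. It is bounded once $b$ exceeds a fixed positive power of $R$.**

## I. Introduction

This paper determines the sampling rate at which the architecture of Ahmed and Shamshad [1], [2] acquires a correlated ensemble exactly. The architecture has two branches. In one, an analog vector-matrix multiplier (AVMM) forms $\Delta$ mixtures of the $M$ inputs, and these are sampled at the Nyquist rate $W$. In the other, every input is multiplied by the same random $\pm1$ waveform, integrated over windows of $b$ chips, and sampled at rate $\Omega=W/b$. For an ensemble of rank $R$ and coherence at most $\mu$, the guarantee in [1] asks for $\Omega\gtrsim\mu R\log^2W$.

That guarantee gains nothing from a long window. Yet each slow sample is a signed sum of $b$ numbers, and a long signed sum is less likely to cancel than a short one. Does faster switching allow slower sampling, and at what rate of exchange?

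One way to fail is easy to see. Write $\Omega=K\mu R$, with $K$ an integer for the moment. The coherence bound allows a source to be active in only $K$ windows. If it has constant amplitude there and $b$ is even, the modulator cancels it in a given window with probability $p=\binom{b}{b/2}2^{-b}$. With $R$ such sources, the expected number that vanish altogether is $Rp^K$.

Our main result is that no incoherent ensemble is much worse than this one: the expected number of lost dimensions is always at most $Rp^{K-1}$. The logarithm in the sampling rate thus has base $1/p\approx\sqrt{\pi b/2}$, and it disappears at polynomial compression ratios.

The difficulty is that many sources may share a window, which supplies only one equation, and the combination of sources that is lost depends on the waveform. Concentration of the singular values cannot give the result, since keeping the smallest singular value above $1/2$ requires $K\gtrsim\log R$ for every even $b$. Instead, we erase slow samples at random and derive a second-order differential inequality for the expected nullity as a function of the erasure probability. The example above satisfies it with equality.

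Sections II–V set up the model, the decoder and the coherence condition. Section VI states the sampling theorem, Section VII proves it, and Section VIII compares it with earlier work.

## II. Signal Model

Let $W$ be even. The signals $x_1(t),\dots,x_M(t)$, $t\in[0,1)$, belong to the real $W$-dimensional space spanned by the constant function, the sines and cosines of integer frequencies $1\le\omega<W/2$, and $\sin\pi Wt$. We represent the ensemble by the $M\times W$ matrix of chip integrals

$$H[m,k]=\int_{(k-1)/W}^{k/W}x_m(t)\,dt .$$

Integration over chips maps this signal space bijectively onto $\mathbb R^W$, because it takes each tone to a nonzero discrete tone of the same frequency. Recovering the ensemble is therefore the same as recovering $H$.

We assume that the signals span a space of dimension exactly $R$. Then $H$ has rank $R$, and we write $H=U\Sigma V^*$ for its compact SVD.

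## III. System in Discrete Form

Let $b=W/\Omega$ be an integer, and let $B_j=\{(j-1)b+1,\dots,jb\}$ be the $j$th window. Let $P$ be the $\Omega\times W$ matrix whose $j$th row is the indicator of $B_j$, and let $D=\operatorname{diag}(d_1,\dots,d_W)$ hold the chips $d_k=\pm1$. As in [1], the two branches deliver

$$Y_1=H\Phi_1^*,\qquad Y_2=\Phi_2H,\qquad\text{where }\Phi_1=PD. \tag{1}$$

Here $\Phi_2$ is the $\Delta\times M$ matrix of AVMM gains, and $Y_2$ is obtained from the full-rate samples by a known change of basis. Unless stated otherwise, the chips are independent and uniform, and $\Phi_2$ is an independent standard Gaussian matrix. We assume $\Omega\ge R$ throughout.

If $v_1,\dots,v_W\in\mathbb R^R$ are the rows of $V$, then the rows of $\Phi_1V$ are

$$z_j=\sum_{k\in B_j}d_kv_k,\qquad 1\le j\le\Omega. \tag{2}$$

## IV. Recovery Algorithm: Least Squares

We use the decoder of [1] unchanged. Let $U_1$ contain $R$ leading left singular vectors of $Y_1$, and let $V_2$ contain $R$ leading right singular vectors of $Y_2$. The estimate is $\hat H=U_1\hat QV_2^*$, where

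$$\hat Q\in\operatorname*{argmin}_Q\ \|U_1QV_2^*\Phi_1^*-Y_1\|_{\rm F}^2+\|\Phi_2U_1QV_2^*-Y_2\|_{\rm F}^2 . \tag{3}$$

**Lemma 1.** *If $\Phi_1V$ and $\Phi_2U$ have rank $R$, then $\hat H=H$.*

*Proof.* The matrix $Y_1=U\Sigma(\Phi_1V)^*$ has the same column space as $H$, and likewise $Y_2$ has the same row space as $H$. Hence $H=U_1QV_2^*$ for some $Q$, which has zero cost in (3). No other $Q$ has zero cost, because $\Phi_2U_1$ is injective. □

When $\Delta\ge R$, the Gaussian matrix $\Phi_2U$ has rank $R$ almost surely. It remains to understand the rank of $\Phi_1V$.

## V. Incoherence

The coherence of $H$ is $\mu_0^2=(W/R)\max_k\|v_k\|_2^2$. For $\mu\ge1$, let $\mathcal H_\mu$ be the set of real $M\times W$ matrices of rank $R$ with $\mu_0^2\le\mu$. Define the *oversampling factor*

$$K=\frac{\Omega}{\mu R}.$$

For a subspace $\mathcal S\subseteq\mathbb R^R$, let

$$n_j(\mathcal S)=\#\{k\in B_j:\ v_k\not\perp\mathcal S\}.$$

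If $\Pi$ is the orthogonal projection onto $\mathcal S$, then $\dim\mathcal S=\sum_k\|\Pi v_k\|_2^2$. For $H\in\mathcal H_\mu$, each nonzero term is at most $\mu R/W=1/(Kb)$. Therefore

$$\sum_{j=1}^{\Omega}n_j(\mathcal S)\ \ge\ Kb\,\dim\mathcal S\qquad\text{for every subspace }\mathcal S. \tag{4}$$

This count is the only consequence of incoherence that the recovery guarantee uses.

## VI. Sampling Theorem

**Theorem 1.** *Let $b=W/\Omega$ be an even integer, and let $p=\binom{b}{b/2}2^{-b}$.*

*(a) Suppose that $K\ge1$ and $\Delta\ge R$. For every fixed $H\in\mathcal H_\mu$, the least squares estimate obeys*

$$\mathbb P(\hat H\ne H)\ \le\ \min\Big\{R\,p^{K-1},\ \sqrt{8pR\Omega}\Big\}. \tag{5}$$

*(b) Suppose that $\Delta<M$ and $\lceil K\rceil\le\Omega/R$; the latter condition always holds if $\mu\ge2$. Let the $\pm1$ chips and $\Phi_2$ have any joint distribution that does not depend on $H$. For every estimate $\tilde H$ that is a measurable function of $(Y_1,Y_2,D,\Phi_2)$, there is an $H\in\mathcal H_\mu$ with*

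$$\mathbb P(\tilde H\ne H)\ \ge\ 1-\big(1-p^{\lceil K\rceil}\big)^R. \tag{6}$$

*The threshold.* Fix a failure probability $0<\zeta\le1/2$, and set

$$\Lambda=\frac{\log(R/\zeta)}{\log(1/p)} .$$

By (5), $K\ge\Lambda+1$ is sufficient. Under the hypotheses of (b), failure probability at most $\zeta$ on all of $\mathcal H_\mu$ forces $Rp^{\lceil K\rceil}\le-\log(1-\zeta)\le2\zeta$. Since $p\le1/2$, it follows that $K>\Lambda-2$ is necessary. Thus a better decoder, a correlated binary waveform, or up to $M-1$ full-rate ADCs cannot lower the required $K$ by more than $3$.

*Rates without logarithms.* We have $p\le\sqrt{2/(\pi b)}\le b^{-1/2}$. Let $\alpha,\beta>0$. If $b\ge R^{\alpha}$, then $K\ge1+2(1+\beta)/\alpha$ gives failure probability at most $R^{-\beta}$. Similarly, recovery is exact with probability at least $1-W^{-\beta}$ whenever

$$(3+4\beta)\,\mu R\ \le\ \Omega\ \le\ \sqrt W .$$

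For example, with $R=64$, $b=1024$ and $K=5$, the failure probability is below $2.5\times10^{-5}$.

*The endpoint.* The second bound in (5) remains useful at $K=1$. For $\mu=1$ and $\Omega=\Delta=R$, it tends to zero as $W/R^5\to\infty$. The system then takes $R(M+W)$ samples of a matrix with $R(M+W-R)$ degrees of freedom.

Theorem 1 concerns exact recovery only. We claim no error bound for noisy or approximately low-rank ensembles at these rates. We also do not know whether the exponent $K-1$ in (5) can be raised to $K$.

## VII. Proof of Theorem 1

Part (a) follows from a rank bound that allows general chips and lost samples.

**Theorem 2.** *Let $v_1,\dots,v_W\in\mathbb R^R$ satisfy (4) with $K\ge1$. Let the $d_k$ be independent real random variables. For $1\le m\le b$, suppose that every linear combination of $m$ of them with nonzero coefficients takes any given value with probability at most $p_m<1$. Let $p\in(0,1)$ and $\rho=p/(1-p)$ satisfy*

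$$\frac{m\,p_m}{1-p_m}\le b\rho,\qquad 1\le m\le b. \tag{7}$$

*Erase each row $z_j$ in (2) with probability $\eta$, independently of everything else. Let $f(\eta)$ be the expected dimension of the null space of the remaining rows. Then*

$$f(\eta)\le R\,\big(p+\eta(1-p)\big)^{K-1}\quad(0\le\eta<1),\qquad\text{and}\qquad f(0)\le2\sqrt{\rho R\Omega}.$$

We prove this in the next three subsections. The plan is to apply (4) to an enlargement of the null space, whose expected dimension can be expressed through $f$ and $f'$.

### Critical rows

For $I\subseteq\{1,\dots,\Omega\}$, write $I+j=I\cup\{j\}$ and $I-j=I\setminus\{j\}$, and let

$$\mathcal N(I)=\{u\in\mathbb R^R:\ \langle z_i,u\rangle=0\text{ for all }i\in I\}.$$

Call $i\in I$ *critical* if $z_i$ is outside the span of the rows indexed by $I-i$. Let $C(I)$ be the set of critical indices, and put

$$\mathcal L(I)=\mathcal N\big(I\setminus C(I)\big).$$

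For $i\in C(I)$, let $u_i$ be the shortest vector with $\langle z_i,u_i\rangle=1$ and $\langle z_l,u_i\rangle=0$ for all $l\in I-i$.

**Lemma 2.** *We have $\mathcal L(I)=\mathcal N(I)\oplus\operatorname{span}\{u_i:i\in C(I)\}$, and*

$$\dim\mathcal L(I)=\dim\mathcal N(I)+|C(I)|. \tag{8}$$

*Moreover, the following hold for $j\notin I$.*

1. *If $z_j\not\perp\mathcal N(I)$, then $\dim\mathcal N(I+j)=\dim\mathcal N(I)-1$, $C(I+j)=C(I)+j$, and $\mathcal L(I+j)=\mathcal L(I)$.*
2. *If $z_j\perp\mathcal N(I)$, then $\mathcal N(I+j)=\mathcal N(I)$, $C(I+j)=\{i\in C(I):\langle z_j,u_i\rangle=0\}$, and $\mathcal L(I+j)=\mathcal N(I)\oplus\operatorname{span}\{u_i:i\in C(I+j)\}$.*

*Proof.* Each $u_i$ lies in $\mathcal L(I)$. If $u\in\mathcal L(I)$, then $u-\sum_{i\in C(I)}\langle z_i,u\rangle u_i$ lies in $\mathcal N(I)$. Pairing with the critical rows shows that the $u_i$ are independent modulo $\mathcal N(I)$. This proves the decomposition and (8).

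A row is critical exactly when its coefficient vanishes in every linear relation among the rows. In case 1, $z_j$ is outside the span of the old rows, so it creates no new relation.

In case 2, we can write $z_j=\sum_{l\in I}c_lz_l$, and then $c_i=\langle z_j,u_i\rangle$ for $i\in C(I)$. This relation and the old ones span all the relations. Hence the critical rows of $I+j$ are the $i\in C(I)$ with $c_i=0$. For these $i$, the vector $u_i$ is also orthogonal to $z_j$, so the decomposition applies to $I+j$ with the same vectors. □

From now on, $I$ is the random set of rows that are not erased. Define

$$a_j=\mathbf 1\{z_j\not\perp\mathcal N(I-j)\},\qquad t_j=\dim\mathcal L(I-j)-\dim\mathcal L(I+j).$$

For a bounded function $F$ of $I$ and the chips, $\mathbb EF$ is affine in the erasure probability of each row separately. It is therefore a polynomial in $\eta$, and

$$\frac{d}{d\eta}\,\mathbb EF(I)=\sum_j\mathbb E\big[F(I-j)-F(I+j)\big].$$

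We first apply this to $F=\dim\mathcal N$. Row $j$ is critical exactly when $j\in I$ and $a_j=1$, and these two events are independent. Thus

$$\sum_j\mathbb Ea_j=f',\qquad \mathbb E|C(I)|=(1-\eta)f'. \tag{9}$$

Using (8), and then differentiating with $F=\dim\mathcal L$, we get

$$\mathbb E\dim\mathcal L(I)=f+(1-\eta)f',\qquad \sum_j\mathbb Et_j=(1-\eta)f''. \tag{10}$$

### Bounds for one window

**Lemma 3.** *For every $j$,*

$$\mathbb E\,n_j(\mathcal N(I))\le b(1+\rho)\,\mathbb Ea_j, \tag{11}$$

$$\mathbb E\big[n_j(\mathcal L(I))\,\mathbf 1\{j\in I\setminus C(I)\}\big]\le b\rho\,\mathbb E[a_j+t_j], \tag{12}$$

$$\mathbb E\big[n_j(\mathcal L(I))\,\mathbf 1\{j\notin C(I)\}\big]\le b(\eta+\rho)\,\mathbb E[a_j+t_j]. \tag{13}$$

*Proof.* Condition on $I-j$ and on all chips outside $B_j$. We prove the three bounds conditionally. Write $\mathcal N$, $C$, $\mathcal L$ and $u_i$ for the objects attached to $I-j$, which are now fixed. Define

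$$T_0=\{k\in B_j:v_k\not\perp\mathcal N\},\qquad T_i=\{k\in B_j\setminus T_0:\langle v_k,u_i\rangle\ne0\}\quad(i\in C),$$

and let $m_0$ and $m_i$ be their sizes. Let $\mathcal E$ be the event $z_j\perp\mathcal N$, and set

$$q=\mathbb P(\mathcal E),\qquad q_i=\mathbb P\big(\mathcal E\text{ and }\langle z_j,u_i\rangle=0\big).$$

By Lemma 2,

$$\mathbb Ea_j=1-q,\qquad \mathbb Et_j=\sum_{i\in C}(q-q_i). \tag{14}$$

We claim that

$$m_0q\le b\rho(1-q),\qquad m_iq_i\le b\rho(q-q_i)\quad(i\in C). \tag{15}$$

The first inequality is trivial if $m_0=0$. Otherwise, some $u\in\mathcal N$ has $\langle v_k,u\rangle\ne0$ for all $k\in T_0$, because a real vector space is not a finite union of proper subspaces. On $\mathcal E$, the sum $\sum_{k\in T_0}d_k\langle v_k,u\rangle$ vanishes, so $q\le p_{m_0}$. Since $x/(1-x)$ is increasing, (7) gives the inequality.

The second inequality is trivial if $m_i=0$ or $q=0$. Otherwise, note that $\mathcal E$ depends only on the chips in $T_0$. Given those chips, $\langle z_j,u_i\rangle$ is a constant plus a combination of the $m_i$ chips in $T_i$ with nonzero coefficients. Hence $q_i/q\le p_{m_i}$, and (7) applies again. This proves (15).

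Since $\mathcal N(I)\subseteq\mathcal N$, we have

$$n_j(\mathcal N(I))\le m_0=m_0(1-q)+m_0q\le b(1+\rho)(1-q),$$

which is (11).

Next, $j\in I\setminus C(I)$ exactly when $j\in I$ and $\mathcal E$ occurs. In that case Lemma 2 gives

$$n_j(\mathcal L(I))\le m_0+\sum_{i\in C}m_i\mathbf 1\{\langle z_j,u_i\rangle=0\}.$$

The left side of (12) is therefore at most

$$(1-\eta)\Big[m_0q+\sum_{i\in C}m_iq_i\Big], \tag{16}$$

and (12) follows from (14) and (15).

Finally, row $j$ is erased with probability $\eta$. Then $\mathcal L(I)=\mathcal L$, and

$$n_j(\mathcal L)\le\min\Big\{b,\ m_0+\sum_{i\in C}m_i\Big\}\le(1-q)b+q\Big(m_0+\sum_{i\in C}m_i\Big).$$

Adding $\eta$ times this to (16) bounds the left side of (13) by

$$\eta b(1-q)+m_0q+\sum_{i\in C}\big[\eta m_i(q-q_i)+m_iq_i\big].$$

By (15) and $m_i\le b$, this is at most $b(\eta+\rho)\big[(1-q)+\sum_{i\in C}(q-q_i)\big]$. With (14), this is (13). □

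### A differential inequality

*Proof of Theorem 2.* Condition (4) holds for all subspaces, so it may be applied to random ones. Applying it to $\mathcal N(I)$, and using (9) and (11), gives

$$Kf\le(1+\rho)f'. \tag{17}$$

Now apply (4) to $\mathcal L(I)$. Bound $n_j(\mathcal L(I))$ by $b$ when $j$ is critical, and use (13) otherwise. With $\theta=\eta+\rho$, equations (9) and (10) give

$$K\big[f+(1-\eta)f'\big]\ \le\ (1-\eta)f'+\theta\big[f'+(1-\eta)f''\big]. \tag{18}$$

Set $g=\theta f'-Kf$, so that $g'=\theta f''+(1-K)f'$. Inequality (18) says exactly that $(1-\eta)g'+g\ge0$. Hence $g(\eta)/(1-\eta)$ is nondecreasing on $[0,1)$.

Fix $\eta_0\in[0,1)$, and put

$$f_0=f(\eta_0),\qquad\theta_0=\eta_0+\rho,\qquad y=\frac{\theta_0}{1+\rho}=p+\eta_0(1-p).$$

By (17), $g(\eta_0)\ge-K(1-y)f_0$. For $\eta_0\le\eta<1$ it follows that

$$g(\eta)\ge\frac{1-\eta}{1-\eta_0}\,g(\eta_0)\ge-K(1-y)f_0 .$$

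We have $(f\theta^{-K})'=g\,\theta^{-K-1}$ and $f(1)=R$. Integrating from $\eta_0$ to $1$ gives

$$R(1+\rho)^{-K}-f_0\theta_0^{-K}\ \ge\ -K(1-y)f_0\int_{\theta_0}^{\infty}\theta^{-K-1}d\theta\ =\ -(1-y)f_0\theta_0^{-K}.$$

Thus $yf_0\le Ry^K$, which is the first bound.

For the second bound, apply (4) to $\mathcal L(I)$ with $K$ replaced by $1$. Bound $n_j(\mathcal L(I))$ by $b$ when $j$ is critical or erased, and use (12) otherwise. The function $h=f+\mathbb E\dim\mathcal L(I)$ takes values in $[0,2R]$ and has derivative $\sum_j\mathbb E[a_j+t_j]$. After cancelling $\mathbb E|C(I)|$ from both sides, we obtain

$$f(0)\le f(\eta)\le\eta\Omega+\rho\,h'(\eta).$$

Averaging over $\eta\in[0,s]$ gives $f(0)\le s\Omega/2+2\rho R/s$ for $0<s\le1$. Take $s=2\sqrt{\rho R/\Omega}$. If this exceeds $1$, the bound is trivial, since then $2\sqrt{\rho R\Omega}>\Omega\ge R$. □

### Binary chips

*Proof of Theorem 1(a).* Erdős's form of the Littlewood–Offord inequality [3] states that a sum of $m$ nonzero real numbers with independent uniform signs takes any given value with probability at most

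$$p_m=\binom{m}{\lfloor m/2\rfloor}2^{-m}\le\frac12 .$$

We verify (7) with $p=p_b$. Let $w_m=mp_m/(1-p_m)$. For odd $m$ we have $p_m=p_{m+1}$, so $w_m\le w_{m+1}$. For even $m$ we have $p_{m+2}=p_m(m+1)/(m+2)$, so

$$w_{m+2}=\frac{(m+1)(m+2)p_m}{m+2-(m+1)p_m}.$$

The inequality $w_m\le w_{m+2}$ then reduces to $2(m+1)p_m\le m+2$, which holds. Since $b$ is even, $w_m\le w_b=b\rho$ for all $m\le b$.

The probability that $\Phi_1V$ has rank below $R$ is at most its expected nullity $f(0)$. Theorem 2, the bound $\rho\le2p$, and Lemma 1 now give (5). □

### The converse

*Proof of Theorem 1(b).* Let $\ell=\lceil K\rceil$. If $\mu\ge2$, then $\ell\le\max\{1,2K\}\le\Omega/R$, as asserted in the statement.

Assign $\ell$ windows to each $r\in\{1,\dots,R\}$, disjointly. Let the $r$th column of $V$ have entries $\xi_k/\sqrt{\ell b}$ on its windows and zero elsewhere, where the $\xi_k$ are independent uniform signs. Let $H=AV^*$, where $A$ is an $M\times R$ standard Gaussian matrix. Take $\xi$, $A$ and $(D,\Phi_2)$ to be independent. The columns of $V$ are orthonormal, so $H$ almost surely has rank $R$ and coherence $\Omega/(\ell R)\le\mu$.

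Given $(D,\Phi_2)$, the products $d_k\xi_k$ are independent uniform signs. The columns of $\Phi_1V$ therefore vanish independently, each with probability $p^\ell$. At least one vanishes with probability $1-(1-p^\ell)^R$.

Condition on a value of $(D,\Phi_2,V)$ for which column $r$ vanishes. Since $\Delta<M$, there is a unit vector $w$ with $\Phi_2w=0$. Write $A=A_0+\gamma\,we_r^*$, where $\gamma=w^*Ae_r$ is standard normal and independent of $A_0$. Then

$$Y_1=A_0(\Phi_1V)^*,\qquad Y_2=\Phi_2A_0V^*.$$

The samples do not depend on $\gamma$, while distinct values of $\gamma$ give distinct matrices $H$. The conditional probability of $\tilde H=H$ is therefore zero. Hence (6) holds on average over $H$, and so it holds for some fixed $H\in\mathcal H_\mu$. □

The same $V$ shows why bounds on the conditioning cannot reach this threshold. The squared norm of each column of $\Phi_1V$ is an average of $\ell$ independent copies of $S^2/b$, where $S$ is a sum of $b$ uniform signs. The probability that $S^2\le b/4$ is positive for each even $b$, and it has a positive limit by the central limit theorem. It is thus at least an absolute constant $c>0$, and

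$$\mathbb P\big(\sigma_{\min}(\Phi_1V)\le\tfrac12\big)\ge1-(1-c^{\ell})^R. \tag{19}$$

## VIII. Related Work and Our Contribution

Compressive acquisition of correlated ensembles was introduced by Ahmed and Romberg [4], with recovery by semidefinite programming. The architecture and decoder studied here come from [1], [2], and the modulator branch is the random demodulator of [5]. The result in [1] also covers approximately low-rank ensembles, which ours does not.

The analysis in [1] bounds $\sigma_{\min}(\Phi_1V)$ from below. Standard lower-tail bounds for sums of positive semidefinite matrices, discussed in [6], improve it to a failure probability of the form $Re^{-cK}$. To our knowledge, the resulting rate $\Omega\gtrsim\mu R\log R$ was the best available for $\Phi_1$ under the coherence condition alone. By (19), no argument that certifies $\sigma_{\min}(\Phi_1V)>1/2$ can lower it. Theorem 1 replaces the constant $c$ in the exponent by the optimal $\log(1/p)$, which grows with $b$.

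Other sketches avoid logarithmic oversampling under different assumptions. Optimal sparse embeddings [7] use several nonzeros per column in random positions, whereas $\Phi_1$ has one per column in a fixed position. Block diagonal sketches are studied in [8], [9]. The embedding bound in [9] uses Gaussian blocks and a different coherence parameter, and it asks for about $R^2$ rows on the matrix $V$ of our converse.

Theorem 2 lies between three classical results. For a single source in a single window, the question is the Littlewood–Offord problem [3]. For chips with a continuous distribution, full rank at $K\ge1$ follows from Rado's theorem on independent transversals [10]. For fixed rows erased at random, exponential decay in $K$ is Karger's matroid sampling theorem [11].

Two of our tools are also borrowed. Critical rows are the coloops of matroid theory, and deleting them is a familiar device in arguments of Rado's type. Differentiating an expected rank in the erasure probability is the Margulis–Russo formula [12], used in coding theory as the area theorem [13].

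Our contribution is Lemma 3. It charges the accidental cancellations of binary chips, and the erased windows, to the first two derivatives of the expected nullity. This closes the inequality (18) and yields the sharp dependence on the window length.

## References

[1] A. Ahmed and F. Shamshad, "Compressive sampling and least squares based reconstruction of correlated signals."

[2] A. Ahmed, "Compressive acquisition and least-squares reconstruction of correlated signals," *IEEE Signal Process. Lett.*, vol. 24, no. 7, pp. 933–937, 2017.

[3] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, pp. 898–902, 1945.

[4] A. Ahmed and J. Romberg, "Compressive sampling of ensembles of correlated signals," arXiv:1501.06654, 2015.

[5] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inform. Theory*, vol. 56, no. 1, pp. 520–544, 2010.

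[6] J. A. Tropp, "Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix," arXiv:2501.16578, 2025.

[7] S. Chenakkod, M. Dereziński, X. Dong, and M. Rudelson, "Optimal embedding dimension for sparse subspace embeddings," in *Proc. ACM Symp. Theory of Computing*, 2024.

[8] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," arXiv:1210.3395, 2012.

[9] R. S. Srinivasa, M. A. Davenport, and J. Romberg, "Localized sketching for matrix multiplication and ridge regression," arXiv:2003.09097, 2020.

[10] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, pp. 83–89, 1942.

[11] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Programming*, vol. 82, pp. 41–81, 1998.

[12] L. Russo, "On the critical percolation probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 56, pp. 229–237, 1981.

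[13] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inform. Theory*, vol. 50, no. 11, pp. 2657–2673, 2004.
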